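# Vanishing Noise for Hamilton–Jacobi Equations and Pathwise Control with Discontinuous Coefficients: A Selection Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit $\sigma\to0$ in the equation $\mathrm du+H(x,Du)\,\mathrm dt+\sigma Du\circ \mathrm dB=0$ with Lipschitz initial data, where $B$ is a Brownian or fractional Brownian motion in $\mathbb R^d$. The Hamiltonian is Lipschitz and coercive in the gradient, and it need not be convex. In the state variable it may jump across a polyhedral partition with corners of any codimension or, when $d=1$, have bounded variation. Without noise such an equation can have a continuum of viscosity solutions. We prove that the noise selects one: the solutions converge locally uniformly, in probability, to a deterministic limit. For fully controllable pathwise control problems whose coefficients have bounded variation in one coordinate and are Lipschitz in the others, the limit is the value function of the Filippov relaxation. One example shows that it can differ from the small-noise limit of the adapted problem. Another shows that the Filippov formula can fail at a corner.

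*Keywords:* zero-noise limit; discontinuous Hamiltonian; drift of bounded variation; pathwise control; subadditive ergodic theorem.

## 1. Introduction

This paper concerns the controlled system
$$X_s=x+\int_t^s b(X_r,\alpha_r)\,\mathrm dr+\sigma(B_s-B_t)\tag{1.1}$$
with cost
$$J(t,x,\alpha)=\int_t^T f(X_s,\alpha_s)\,\mathrm ds+g(X_T),\tag{1.2}$$
when $b$ and $f$ jump as functions of the state and $\sigma$ is small.

Our starting point is the work of Bogso, Likibi Pellat, Kuissi Kamdem and Menoukeu Pamen [11]. Building on [24], they study scalar systems in which the control multiplies a function of bounded variation. They use the noise to solve the state equation and to express its first variation through local time. Neither tool is available at $\sigma=0$. In fact the deterministic problem is ambiguous, because the coefficients do not say what it costs to stay on a discontinuity. One would like to know which deterministic problem the noisy one approximates.

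For two half-spaces the ambiguity is well understood [6, 8, 20]. The Bellman equation has a minimal and a maximal solution in the sense of Ishii. The minimal one is the value function of the Filippov relaxation. If $B$ is a Brownian motion and controls are adapted, small noise amounts to vanishing viscosity, which selects the maximal solution [7, 8]. Vanishing viscosity at a junction of codimension one is treated without convexity in [23].

We consider instead the problem in which (1.2) is minimised for each path of $B$, as in the duality methods of [13, 25]. After time reversal, its value function solves
$$\mathrm du+H(x,Du)\,\mathrm dt+\sigma Du\circ\mathrm dB_t=0,\qquad u(0,\cdot)=g.\tag{1.3}$$
This is a Hamilton–Jacobi equation with transport noise. We study it for general, possibly nonconvex, $H$.

Gess and Maurelli [19] proved that transport noise makes certain conservation laws with irregular flux well posed. They pointed to the limit $\sigma\to0$ as a possible selection principle. For ordinary differential equations and linear transport such a limit can be random [2, 4], and it need not exist [16]. Fjordholm and Ørke [14] recover the usual entropy solution of a conservation law from a different perturbation, of mean-field type. We know of no earlier zero-noise theorem for (1.3) with a discontinuous nonlinear Hamiltonian.

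We prove three results.

* **Selection (Theorem 3.1).** Let $H$ be Lipschitz and coercive in $p$. In $x$, let it be a locally uniform limit of Hamiltonians that are constant on the cells of polyhedral partitions. Then, for Lipschitz $g$, all solutions of (1.3) converge in probability to one deterministic function. The dimension and the Hurst index are arbitrary.
* **Identification (Theorem 3.2).** For fully controllable systems with coefficients of bounded variation in one coordinate and Lipschitz in the others, the limit is the Filippov value function. For two half-spaces, transport noise and viscosity therefore select opposite extremal solutions.
* **Corners (Proposition 6.1).** In an example in the plane, the limit is strictly larger than the Filippov value.

Near an interface, noise and drift are comparable at a microscopic scale. The limit is thus a problem of stochastic homogenisation at a junction. Periodic problems of this kind were solved for quasi-convex Hamiltonians in [17], but stochastic homogenisation can fail without convexity [28]. We do not construct correctors. We assign an upper and a lower growth rate to each positively homogeneous function, use these functions as tests, and prove a comparison principle by induction on the codimension.

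Several ingredients have precedents. The growth rates are those of the theory of random monotone maps [26]. Our tests resemble the adapted entropies and germs of [1, 3]. The convergence scheme is that of [9]. Tangential regularisation and blow-up at a junction are used in [6, 15, 23]. The main new step is to show that a homogeneous function solving the equation away from a stratum cannot have one growth rate above its time slope and the other below.

Section 2 gives an example and the assumptions, and Section 3 states the theorems. Section 4 collects auxiliary facts for fixed $\sigma>0$. Section 5 introduces the notion of solution that characterises the limit. Section 6 treats the corner. Section 7 proves the main results, and the appendices prove the auxiliary ones.

## 2. A motivating example and the problem

### 2.1. Probabilistic setting and notation

Let $B$ be a $d$-dimensional fractional Brownian motion with Hurst index $\gamma\in(0,1)$. Brownian motion is the case $\gamma=1/2$. We write
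$$\varpi_{s,t}=\sigma\operatorname{diam}B([s,t]).$$
The closed ball with centre $x$ and radius $r$ is $\mathbb B(x,r)$. Semicontinuous envelopes are denoted by $u^*,u_*$, and half-relaxed limits by $\limsup^*,\liminf_*$. Differential inequalities are meant in the viscosity sense.

### 2.2. Motivating example

Take $d=1$, $\gamma=1/2$, controls in $[-1,1]$, and
$$b(x,a)=a\operatorname{sgn}x,\qquad f(x,a)=-a,\qquad g(x)=|x|,$$
with $\operatorname{sgn}0=1$. The drift has the product form of [11]. The deterministic Bellman equation is $\partial_tu+|\partial_xu-\operatorname{sgn}x|=0$. It has the Ishii solutions
$$|x|-\theta\,(t-|x|)^+,\qquad 0\le\theta\le1.$$

If $\alpha$ is adapted, Tanaka's formula gives $\mathbb EJ(0,x,\alpha)=|x|+\mathbb EL_T\ge|x|$, where $L$ is the local time of $X$ at zero. The control $\alpha=0$ costs at most $|x|+\sigma\sqrt T$. So the adapted value tends to the solution with $\theta=0$.

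A controller who knows $B$ can do better. With $\alpha=1$ the origin is repelling, but solving (1.1) backwards from $X_T=0$ gives a trajectory that stays within $O(\sigma)$ of it. Following this trajectory earns a reward at rate one. Theorem 3.2 gives
$$\inf_\alpha J(0,x,\alpha)\longrightarrow|x|-(T-|x|)^+,$$
the solution with $\theta=1$. Indeed, along a Filippov trajectory the sum of $|x|$ and the accumulated cost is constant away from zero, and its least possible rate of change at zero is $-1$. At $x=0$, advance knowledge of the noise is therefore worth $T$ in the limit.

### 2.3. General formulation

**Definition 2.1.** Let $u$ be locally bounded on $[0,\infty)\times\mathbb R^d$, and put $\tilde u(t,x)=u(t,x+\sigma B_t)$. We call $u$ a *subsolution* of (1.3) if $\tilde u^*(0,\cdot)\le g$ and
$$\partial_t\tilde u^*+H_*(x+\sigma B_t,D\tilde u^*)\le0\quad\text{for }t>0.$$
*Supersolutions* are defined with $\tilde u_*$, $H^*$ and the reverse inequalities. A *solution* is both.

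This is Ishii's definition in the moving frame. It imposes no junction condition.

**Assumption 2.2.** The Hamiltonian $H:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is Borel and satisfies the following.

* **(H1)** For some $K,c_0>0$,
$$|H(x,p)-H(x,q)|\le K|p-q|,\qquad c_0|p|-K\le H(x,p)\le K(1+|p|).$$
* **(H2)** For all $R,\eta>0$ there is a finite union of hyperplanes $\Gamma$ such that $|H(x,p)-H(y,p)|\le\eta(1+|p|)$ whenever $x,y$ lie in the same component of $(-R,R)^d\setminus\Gamma$.

We call $H$ *polyhedral* if it satisfies (H1) and is independent of $x$ on each component, or *cell*, of the complement of finitely many hyperplanes. Condition (H2) also covers checkerboards with Lipschitz dependence on $x$ inside the cells. For $d=1$ it covers every $H$ such that $x\mapsto H(x,\cdot)/(1+|\cdot|)$ has locally bounded variation in the supremum norm. Under (H1), solutions with Lipschitz data exist by Perron's method [21].

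For the control problem, $\mathbb A$ is a compact metric space, $(b,f)$ is bounded, Borel and continuous in $a$, and $g$ is Lipschitz. Put
$$H(x,p)=\max_{a\in\mathbb A}\{-b(x,a)\cdot p-f(x,a)\},\qquad V^\sigma(t,x)=\inf_\alpha J(t,x,\alpha).\tag{2.1}$$
The infimum is taken, for each path, over all measurable $\alpha:[t,T]\to\mathbb A$.

**Assumption 2.3.**

* **(C1)** The convex hull of $b(x,\mathbb A)$ contains $\mathbb B(0,c_0)$ for every $x$.
* **(C2)** For some $L\ge0$ and some finite measure $\nu$ on $\mathbb R$,
$$|(b,f)(x,a)-(b,f)(y,a)|\le L|x-y|+\nu([x_d,y_d])\quad\text{whenever }x_d\le y_d.$$

For $d=1$, (C2) allows $b=b_1(x)+b_2(x)b_3(a)$ with $b_1,b_2$ of bounded variation. Unlike [11], we do not allow a merely measurable $b_1$, time-dependent coefficients, or a region where the control has no effect.

The Filippov set and value function are
$$F(x)=\bigcap_{r>0}\ \bigcap_{|N|=0}\overline{\operatorname{conv}}\,(b,f)\big((\mathbb B(x,r)\setminus N)\times\mathbb A\big),$$
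$$V^F(t,x)=\inf\big\{c_T+g(\xi_T):\ (\dot\xi,\dot c)\in F(\xi)\text{ a.e.},\ (\xi_t,c_t)=(x,0)\big\}.$$

## 3. The selection principle

**Theorem 3.1 (Selection).** *Suppose Assumption 2.2 holds and $g$ is Lipschitz. There is a deterministic Lipschitz function $u^0$, depending only on $H$, $g$ and $\gamma$, with the following property. For each compact $Q\subset[0,\infty)\times\mathbb R^d$ and each $\delta>0$, on an event whose probability tends to one as $\sigma\to0$, every solution $u^\sigma$ of (1.3) satisfies*
$$\sup_Q|u^\sigma-u^0|\le\delta.$$
*The function $u^0$ solves (1.3) with $\sigma=0$. If $H$ is polyhedral, $u^0$ is the unique continuous admissible solution with datum $g$, in the sense of Definition 5.2.*

*Idea of the proof.* For polyhedral $H$, the half-relaxed limits are admissible sub- and supersolutions. If comparison failed between two such functions, a blow-up would produce a homogeneous function whose upper growth rate exceeds its lower one. Both rates would have to be attained at the vertex, and coercivity rules this out. A general $H$ is squeezed between two multiples of a polyhedral one. See Subsections 7.1 and 7.2.

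**Theorem 3.2 (Identification).** *Under Assumption 2.3, $V^\sigma\to V^F$ locally uniformly on $[0,T]\times\mathbb R^d$, in probability, as $\sigma\to0$. In particular, the limit does not depend on $\gamma$.*

*Proof.* See Subsection 7.3.

**Remark 3.3.** For $d=1$ and polyhedral $H$, the function $v=\partial_xu^\sigma$ is, in the moving frame, a weak solution of the conservation law with discontinuous flux
$$\mathrm dv+\partial_x\big(H(x,v)\big)\,\mathrm dt+\sigma\partial_xv\circ\mathrm dB=0.$$
By Theorem 3.1 these solutions have a deterministic limit in the sense of distributions. In the example of Subsection 2.2, the limit has a standing jump from $-2$ to $2$ at the origin.

## 4. Equations with noise and irregular coefficients

### 4.1. Regular Hamiltonians

Call a continuous function $\mathsf H(t,x,p)$ *regular* if $\mathsf H(t,x,0)$ is bounded, $\mathsf H$ is $K'$-Lipschitz in $p$, and
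$$|\mathsf H(t,x,p)-\mathsf H(t,y,p)|\le C(1+|p|)|x-y|.$$
We use the usual stability theorems for viscosity solutions and three standard facts [5, 8, 12].

* **(V1)** The equation $\partial_tu+\mathsf H(t,x,Du)=0$ with Lipschitz datum has a solution that is Lipschitz on bounded time intervals.
* **(V2)** Let $u$ be a subsolution for $\mathsf H_1$ and $v$ a supersolution for $\mathsf H_2$ in an open set, with both Hamiltonians regular. Suppose one of $u,v$ is $P$-Lipschitz in $x$, and $|\mathsf H_1-\mathsf H_2|\le e(t,x)$ for $|p|\le P$, with $e$ continuous. Then $z=u-v$ satisfies $\partial_tz-K'|Dz|\le e$.
* **(V3)** If an upper semicontinuous $z$ satisfies this inequality, and $e$ is also Lipschitz in $x$, then
$$z(t,x)\le\sup_\xi\Big\{z(s,\xi_s)+\int_s^te(r,\xi_r)\,\mathrm dr\Big\}.$$
The supremum is over $K'$-Lipschitz curves with $\xi_t=x$. The inequality for $z$ is needed only near the cone that these curves fill.

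### 4.2. The solution operator

A *gauge* is a family of functions
$$m_r(x)=Lr+\nu\{\Pi:\operatorname{dist}(x,\Pi)\le r\},$$
where $\nu$ is a finite measure on the hyperplanes whose normals lie in a fixed finite set. Note that $m_r(y)\le m_{r+|x-y|}(x)$. A function $\varphi$ is *dominated* by $m$ if $|\varphi(x)-\varphi(y)|\le m_{|x-y|}(x)$.

Coefficients satisfying (C2) are dominated by a gauge. So are the functions $H(\cdot,p)/(1+|p|)$ when $H$ is polyhedral.

**Lemma 4.1.** *There is $\kappa>0$ such that the following holds on an event of probability one that depends only on the set of normals. For all $\sigma,T,K'>0$ and every gauge there is $C<\infty$ with*
$$\int_s^tm_r(\xi_u+\sigma B_u)\,\mathrm du\le Cr(t-s)^\kappa$$
*for all $r>0$, all $0\le s\le t\le T$ and all $K'$-Lipschitz curves $\xi$.*

For Brownian motion, the boundedness of local times on Lipschitz curves is due to Bass and Burdzy [10]. Appendix A proves the form stated here. The next two propositions hold on the event of Lemma 4.1, for every $\sigma>0$. They are proved in Appendix B.

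**Proposition 4.2.** *Let $H$ satisfy (H1), and let all the functions $H(\cdot,p)/(1+|p|)$ be dominated by one gauge $m$.*

1. *For each Lipschitz datum $\phi$ at time $s$, equation (1.3) has a solution $S_{s,t}\phi=S^{H,\sigma}_{s,t}\phi$ that is Lipschitz in $x$. It lies above every subsolution and below every supersolution.*
2. *If $|H_\varepsilon-H|\le(1+|p|)m_\varepsilon$, then solutions for $H_\varepsilon$ converge to $S_{s,t}\phi$ as $\varepsilon\to0$, uniformly on bounded time intervals.*

**Proposition 4.3.** *Let all the functions $(b,f)(\cdot,a)$ be dominated by one gauge. Then (1.1) is uniquely solvable, forwards and backwards, for every control. Moreover $V^\sigma(T-t,x)$ solves (1.3), with $H$ given by (2.1) and $B$ replaced by the fractional Brownian motion $B_{T-t}-B_T$.*

Uniqueness gives $S_{t,r}S_{s,t}=S_{s,r}$. Apply Proposition 4.2(2) to mollifications of $H$ in $x$. It shows that $S_{s,t}\phi$ is a measurable function of the increments of $B$ on $[s,t]$, and that it ignores the values of $H$ on null sets. The following properties hold for the mollified equations by (H1), (V2) and (V3), and they pass to the limit.

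* **(S1)** Put $R=K(t-s)+\varpi_{s,t}$. If $H=H'$ a.e. near $\mathbb B(x,R)$, then
$$S^{H,\sigma}_{s,t}\phi(x)-S^{H',\sigma}_{s,t}\psi(x)\le\max_{\mathbb B(x,R)}(\phi-\psi).$$
* **(S2)** $|S_{s,t}\phi-\phi|\le(1+\operatorname{Lip}\phi)\big(K(t-s)+\varpi_{s,t}\big)$.
* **(S3)** If $|x-y|+\varpi_{s,t}\le c_0(t-s)$, then $S_{s,t}\phi(x)\le\phi(y)+K(t-s)$.
* **(S4)** If $\phi(x)=p\cdot x$ and $h_1\le H(\cdot,p)\le h_2$ a.e., then
$$-h_2(t-s)-|p|\varpi_{s,t}\le S_{s,t}\phi-\phi\le-h_1(t-s)+|p|\varpi_{s,t}.$$

## 5. Growth rates and admissible solutions

In this section $H$ is polyhedral. Near a point $x$ it coincides a.e. with $H_x(\cdot-x,\cdot)$, where the *tangent Hamiltonian* $H_x$ is invariant under dilations of the space variable. The hyperplanes of $H_x$ are those of $H$ through $x$, moved to the origin. The codimension of their intersection is the *rank* of $x$. The rank is zero inside a cell.

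The set $\mathcal H$ of tangent Hamiltonians is finite, and it contains the tangents of its own elements. Let $\mathcal C$ be the set of Lipschitz, positively $1$-homogeneous functions on $\mathbb R^d$. For $G\in\mathcal H$ and $\phi\in\mathcal C$, put
$$A^{+,\sigma}_{s,t}=\sup_{\mathbb R^d}\big(S^{G,\sigma}_{s,t}\phi-\phi\big),\qquad A^{-,\sigma}_{s,t}=\inf_{\mathbb R^d}\big(S^{G,\sigma}_{s,t}\phi-\phi\big).$$

**Lemma 5.1.** *There are deterministic numbers $\Lambda^\pm(G,\phi)$ such that $A^{\pm,\sigma}_{s,t}\to(t-s)\Lambda^\pm(G,\phi)$ in $L^1$ as $\sigma\to0$.*

*Proof.* By (S1), $S$ is monotone and commutes with constants. Hence $A^+$ and $-A^-$ are subadditive in the time interval. They are integrable by (S2), and they are functions of the stationary ergodic increments of $B$. Kingman's theorem [22] gives $t^{-1}A^{\pm,1}_{0,t}\to\Lambda^\pm$ in $L^1$, with constant limits. Noninteger times are covered by (S2).

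The rescaling $u\mapsto ru(t/r,x/r)$ preserves $G$ and $\phi$. It replaces $B_t$ by $rB_{t/r}$, which has the law of $r^{1-\gamma}B$. So $A^{\pm,\sigma}_{s,t}$ has the law of $rA^{\pm,1}_{0,(t-s)/r}$ with $r=\sigma^{1/(1-\gamma)}$. ∎

Below, $\bar H$ denotes either $H$ or an element of $\mathcal H$.

**Definition 5.2.** Let $O\subset\mathbb R\times\mathbb R^d$ be open. A locally bounded upper semicontinuous function $u$ on $O$ is an *admissible subsolution* for $\bar H$ if the following holds. For all $G\in\mathcal H$, $\phi\in\mathcal C$ and $y\in\mathbb R^d$, the function $z=u-\phi(\cdot-y)$ satisfies
$$\partial_tz-K|Dz|\le\Lambda^+(G,\phi)\tag{5.1}$$
at the points $(t,x)\in O$ such that $\bar H=G(\cdot-y,\cdot)$ a.e. near $x$.

An *admissible supersolution* is a lower semicontinuous function with values in $(-\infty,\infty]$ that satisfies $\partial_tz+K|Dz|\ge\Lambda^-(G,\phi)$ in the same way. An *admissible solution* is both.

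This notion is deterministic and local. Subsolutions have the following properties, and supersolutions have the symmetric ones.

* **(A1)** Admissibility is preserved by upper half-relaxed limits and by upper envelopes of suprema, for locally uniformly bounded families. It is preserved by adding constants and by time shifts. It is also preserved by those translations and dilations $u(rt,rx)/r$ that preserve $\bar H$.
* **(A2)** One may add any $C^1$ function $\chi$ with $\partial_t\chi+K|D\chi|\le0$.
* **(A3)** An admissible subsolution satisfies $\partial_tu+\bar H_*(x,Du)\le0$. In particular, $\partial_tu+c_0|Du|\le K$.

The first two follow from the corresponding properties of (5.1). For (A3) at a point $x$, take $y=x$, let $G$ be the tangent at $x$, let $\phi$ be linear, and use (S4).

Choose a countable set $\mathcal D\subset\mathcal H\times\mathcal C$ such that, for each $G$, the triples $(\phi,\Lambda^+,\Lambda^-)$ with $(G,\phi)\in\mathcal D$ are dense among all such triples. Here $\mathcal C$ carries the topology of locally uniform convergence. Any given pair may be added to $\mathcal D$.

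Every sequence $\sigma_n\to0$ has a subsequence along which, almost surely,
$$A^{\pm,\sigma_n}_{s,t}\longrightarrow(t-s)\Lambda^\pm\tag{5.2}$$
for all pairs in $\mathcal D$ and all rational $s<t$. By subadditivity and (S2), the convergence is then locally uniform in real $t\ge s$. We call such a sequence and path *typical*.

**Lemma 5.3.**

1. *Fix a typical sequence and path. Let $u_n(t)=S^{\bar H,\sigma_n}_{0,t}g_n$, where the $g_n$ are equi-Lipschitz and $g_n(0)$ is bounded. Then, for $t>0$, $\limsup^*u_n$ is an admissible subsolution and $\liminf_*u_n$ is an admissible supersolution.*
2. *For $\bar H\in\mathcal H$ and $\psi\in\mathcal C$, the function $\psi+\Lambda^-(\bar H,\psi)t$ is an admissible subsolution, and $\psi+\Lambda^+(\bar H,\psi)t$ is an admissible supersolution.*

*Proof.* We treat subsolutions. In case (2), add $(\bar H,\psi)$ to $\mathcal D$, choose a typical sequence and path, and let $u_n=\psi+\Lambda^-(\bar H,\psi)t$. In both cases the $u_n$ are locally uniformly bounded, and for rational $s$ we have
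$$u_n(t)\le S^{\bar H,\sigma_n}_{s,t}u_n(s)+o(1),$$
locally uniformly.

Take $(G,\phi)\in\mathcal D$ and a point $x$ near which $\bar H=G(\cdot-y,\cdot)$. Put $z=\limsup^*u_n-\phi(\cdot-y)$. For rational $s<t$ close to $t$, (S1) and (5.2) give
$$z(t,x)\le\Lambda^+(G,\phi)(t-s)+\max_{\mathbb B(x,K(t-s))}z(s,\cdot).$$
Insert a test function and let $s\uparrow t$ to obtain (5.1). Density and stability extend (5.1) to every $\phi\in\mathcal C$. ∎

The central result is the following comparison principle.

**Proposition 5.4.** *Let $u$ be an admissible subsolution and $v$ an admissible supersolution for $\bar H$ in $O$. Then*
$$\partial_t(u-v)-K|D(u-v)|\le0\quad\text{in }O.$$

*Proof.* See Subsection 7.1.

## 6. Application to a control problem with a corner

Let $d=2$ and write $x=(y,z)$. Put $e=(0,1)$ and $C_\pm=\{\pm y>|z|\}$. Take $\mathbb A=\mathbb B(0,2)$, $b(x,a)=a$, $g(x)=|x|$, and
$$f(x,a)=|a\mp e|\ \text{ on }C_\pm,\qquad f(x,a)=1\ \text{ elsewhere}.$$
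By Theorem 3.1 and Proposition 4.3, $V^\sigma$ has a deterministic limit $V^0$.

**Proposition 6.1.** *In this example $V^F(0,0)=0<V^0(0,0)$.*

*Proof.* Both $(e,0)$ and $(-e,0)$ belong to $F(0)$. A Filippov trajectory can therefore rest at the origin at no cost, and $V^F(0,0)=0$.

Choose $\delta\in(0,1)$ such that the following has probability at least $19/20$: the interval $[0,1]$ contains two intervals of length $\delta$ whose images under $B^1$ are more than $2\delta$ apart. Divide $[0,T]$ into blocks $I$ of length $\tau=T/N$, and let $\sigma=\varrho\tau^{1-\gamma}$ with $\varrho\le1$. In rescaled time, the noise on each block is $\varrho\tau$ times a copy of $B$.

Call a block *good* if this copy has the property above and $\varpi_I\le\delta\tau/20$. Fix $\varrho$ so small that each block is good with probability at least $9/10$ and $\mathbb E\varpi_I\le\tau/20$. For a given control, call a block *cheap* if $\int_If\le\varrho\delta\tau/60$. Since $|a-e\operatorname{sgn}y|\le3f$, on a cheap block we have
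$$\Big|X_t-X_s-\sigma(B_t-B_s)-e\int_s^t\operatorname{sgn}y_r\,\mathrm dr\Big|\le\frac{\varrho\delta\tau}{20}.\tag{6.1}$$

Let $I$ be good and cheap. By (6.1), $y$ has a constant sign on some subinterval $I'$ of length $\delta\tau$. Suppose $y$ vanishes somewhere in $I$. Then $|y|\le\delta\tau/10$ on $I$. By (6.1), any two times of $I'$ at which $X\in C_+\cup C_-$ differ by at most $3\delta\tau/10$. The cost on $I'$ is then at least $7\delta\tau/10$, a contradiction. So $y$ has a constant sign on all of $I$.

The function $\Psi=\frac12(|y+z|-|y-z|)$ is $1$-Lipschitz and equals $\pm z$ on $C_\pm$. The trajectory visits $C_+\cup C_-$ within time $\tau/50$ of each end of $I$. Hence (6.1) shows that $\Psi(X)$ gains at least $\tau/2$ over $I$. Over any other block it loses at most $2\tau+\varpi_I$. Summing over the blocks, we find that every control satisfies
$$|X_T|+\frac{150}{\varrho\delta}\int_0^Tf\ \ge\ \frac T2-\frac{5\tau}2\,\#\{I\text{ not good}\}-\sum_I\varpi_I.$$
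The right side does not depend on the control, and its expectation is at least $T/5$. Thus $\mathbb EV^\sigma(0,0)\ge\varrho\delta T/750$. Let $N\to\infty$, using the uniform integrability given by (S2). ∎

## 7. Proofs of the main results

### 7.1. Proof of Proposition 5.4

We use induction on the rank $k$ of the point at which the inequality is tested, simultaneously for all $\bar H$. By locality we may assume that the point is $(t_0,0)$ and that $\bar H=G\in\mathcal H$. Let $M$ be the intersection of the hyperplanes of $G$, and put $E=\mathbb R\times M$.

Points outside $M$ have rank less than $k$. So the proposition holds outside $E$. It also holds everywhere for the tangents of $G$ at points outside $M$. If $k=0$, then $M=\mathbb R^d$ and these statements are empty. The proof below includes this case.

Suppose that $u-v-\theta$ has a strict local maximum at $(t_0,0)$, with $\partial_t\theta-K|D\theta|>\eta>0$ there. By (A2) we may replace $u$ by $u-\theta+\eta t$. Then $u-v-\eta t$ has a strict local maximum. We may also assume that $v$ is locally bounded. Indeed, $N+Kt$ is an admissible supersolution by Lemma 5.3(2), (S4) and (A2), and we can take its minimum with $v$ for large $N$.

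**Step 1: Tangential regularisation.** Replace $u$ by its sup-convolution and $v$ by its inf-convolution in the directions of $E$, with penalty $|e|^2/\varepsilon$. For small $\varepsilon$ the new functions are admissible near $(t_0,0)$ by (A1), and $u-v-\eta t$ has a local maximum nearby. By induction this maximum lies in $E$. Move it to the origin and normalise $u(0)=v(0)=0$.

Along $E$ both functions are Lipschitz, $u$ is semiconvex, and $v$ is semiconcave. By (A3), $u$ is Lipschitz in all variables. At the maximum, the restrictions of $u$ and $v$ to $E$ are differentiable. Their gradients are $(\lambda_1,p)$ and $(\lambda_2,p)$, where $p\in M$ and $\lambda_1=\lambda_2+\eta$.

**Step 2: Blow-up.** Choose $r_n\to0$ such that $u(r_n\,\cdot)/r_n$ converges locally uniformly to some $\hat u$. Let $\hat v=\liminf_*v(r_n\,\cdot)/r_n$. Then $\hat v\ge\hat u-\eta t$ and $\hat v(0)=0$. By (A1), both functions are admissible on $\mathbb R\times\mathbb R^d$.

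Suppose $\hat v(w)<\infty$. Along a subsequence, take $w_n\to w$ with $v(r_nw_n)/r_n\to\hat v(w)$. Semiconcavity provides bounded vectors $q_n\in E$ such that, for small $e\in E$,
$$v(r_nw_n+e)\le v(r_nw_n)+q_n\cdot e+|e|^2/\varepsilon.$$
We have $v(r_nw_n)\to0$, and $v$ is lower semicontinuous. So every cluster point of $(q_n)$ is a supergradient of $v|_E$ at the origin. Hence $q_n\to q=(\lambda_2,p)$.

Replacing $e$ by $r_ne$ gives $\hat v(w+e)\le\hat v(w)+q\cdot e$ for all $e\in E$. Applying this at $w+e$ with $-e$ gives equality. The same argument applies to $\hat u$. Therefore
$$\hat u=U(x)+\lambda_1t,\qquad\hat v=V(x)+\lambda_2t,\qquad U\le V,\qquad U(0)=V(0)=0,$$
and both $U$ and $V$ satisfy
$$\psi(x+m)=\psi(x)+p\cdot m\qquad(m\in M).\tag{7.1}$$

**Step 3: A homogeneous function between $U$ and $V$.** Put $\lambda=(\lambda_1+\lambda_2)/2$. Let $\mathcal P$ be the set of continuous functions $\psi\le V$ such that $\psi(x)=p\cdot x$ on $M$ and $\psi+\lambda t$ is an admissible subsolution outside $E$. It contains $U$.

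If $k=0$, then $\mathcal P=\{U\}$. Otherwise $\mathcal P$ is equi-Lipschitz by (A3). In either case $\phi=\sup\mathcal P$ is Lipschitz and belongs to $\mathcal P$. By maximality it satisfies (7.1).

By induction, $z=\phi-V+\eta t/2$ satisfies $\partial_tz-K|Dz|\le0$ outside $E$. Since $z(0,\cdot)\le0$, (V3) gives
$$\phi\le V-\frac\eta{2K}\operatorname{dist}(\cdot,M).\tag{7.2}$$

Let $\phi_r(x)=\phi(rx)/r$. By (7.1),
$$|\phi_r-\phi|\le2\operatorname{Lip}(\phi)\,\frac{|r-1|}r\operatorname{dist}(\cdot,M).$$
For $r$ near $1$, (7.2) therefore gives $\phi_r\le V$. Thus $\phi_r\in\mathcal P$, and so $\phi_r\le\phi$. Using also $1/r$, we get $\phi_r=\phi$ for $r$ near $1$, and hence for all $r>0$. So $\phi\in\mathcal C$.

Now $U\le\phi\le V$, with equality at the origin. Use $\phi$ as a test for $\hat u$ and $\hat v$ in Definition 5.2. Writing $\Lambda^\pm=\Lambda^\pm(G,\phi)$, we obtain
$$\Lambda^-\le\lambda_2<\lambda<\lambda_1\le\Lambda^+.\tag{7.3}$$

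**Step 4: The function $\phi+\lambda t$ is an admissible solution outside $E$.** Suppose the supersolution property fails at $(t_1,x_1)$, with $x_1\notin M$. Then there are $G',\zeta,y$ and a test function $\theta$ with the following properties:

* $G=G'(\cdot-y,\cdot)$ a.e. near $x_1$;
* $\phi+\lambda t-\zeta(\cdot-y)-\theta$ has a local minimum, equal to zero, at $(t_1,x_1)$;
* $\lambda+K|D\theta(t_1,x_1)|<\Lambda^-(G',\zeta)$.

On $\mathbb B(x_1,\delta)$ define
$$\psi(x)=\zeta(x-y)+\theta(t_1,x)-\lambda t_1-|x-x_1|^2+\delta^2/2.$$
For small $\delta$, Lemma 5.3(2) and (A2) show that $\psi+\lambda t$ is an admissible subsolution inside the ball. Also $\psi<\phi$ near the boundary, and $\psi\le V$ by (7.2). So $\max(\phi,\psi)$, extended by $\phi$, belongs to $\mathcal P$. It exceeds $\phi$ at $x_1$, which contradicts maximality.

**Step 5: Both growth rates are attained at the vertex.** Add $(G,\phi)$ to $\mathcal D$ and fix a typical sequence and path. Let
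$$u_n(t)=S^{G,\sigma_n}_{0,t}\phi,\qquad z_n=u_n-\phi.$$
By (7.1), $z_n$ is invariant under translations in $M$. By (5.2), $\sup z_n(t,\cdot)\to\Lambda^+t$ locally uniformly in $t$. Fix $\tau>0$ and choose $x_n\in M^\perp$ with $z_n(\tau,x_n)\to\Lambda^+\tau$. We claim that $x_n\to0$.

Suppose first that a subsequence converges to $\bar x\ne0$. Put $\bar u=\limsup^*u_n$, which is an admissible subsolution by Lemma 5.3. The function
$$\bar u-(\phi+\lambda t)-(\Lambda^+-\lambda)t$$
is nonpositive and vanishes at $(\tau,\bar x)$. Step 4 and the induction hypothesis give $\Lambda^+-\lambda\le0$. This contradicts (7.3).

Suppose next that $|x_n|\to\infty$ along a subsequence. We may assume that the distance from $x_n$ to each hyperplane of $G$ either stays bounded or tends to infinity. At least one of these distances tends to infinity, because $x_n\in M^\perp$. Let $y_n$ be the projection of $x_n$ on the intersection of the hyperplanes at bounded distance, with $y_n=x_n$ if there are none. Then $x_n-y_n$ is bounded and $\operatorname{dist}(y_n,M)\to\infty$. Along a further subsequence:

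* $x_n-y_n\to\bar x$;
* $G(y_n+\cdot,\cdot)$ equals a fixed tangent $G'$, of rank less than $k$, on balls whose radii tend to infinity;
* $g_n=\phi(y_n+\cdot)-\phi(y_n)$ converges locally uniformly to some $\phi'$.

By Step 4 and stability, $\phi'+\lambda t$ is an admissible solution for $G'$ everywhere. By (S1), on each compact set and for large $n$,
$$u_n(t,y_n+\cdot)-\phi(y_n)=S^{G',\sigma_n}_{0,t}g_n.$$
The argument of the first case now applies with $G'$ and $\phi'$, and gives the same contradiction. This proves the claim.

Symmetrically, $\Lambda^-<\lambda$ yields points $x_n'\to0$ with $z_n(1,x_n')\to\Lambda^-$. Take $\tau=1+\delta$ with $\delta>0$. For large $n$, (S3) gives
$$u_n(1+\delta,x_n)\le u_n(1,x_n')+K\delta.$$
Hence $\Lambda^+(1+\delta)\le\Lambda^-+K\delta$. Letting $\delta\to0$ contradicts (7.3) and completes the induction. ∎

### 7.2. Proof of Theorem 3.1

**Step 1: Polyhedral Hamiltonians.** By Proposition 4.2, $u^\sigma(t)=S_{0,t}g$. Given $\sigma_n\to0$, pass to a subsequence for which almost every path is typical. By Lemma 5.3, the half-relaxed limits $\bar u$ and $\underline u$ are admissible. By (S2), they differ from $g$ by at most $C_0t$, where $C_0=K(1+\operatorname{Lip}g)$.

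Proposition 5.4 and (V3) give $\bar u\le\underline u$. So $u^{\sigma_n}$ converges locally uniformly to a continuous admissible solution with datum $g$. The same comparison shows that there is only one such solution, $u^0$. It depends neither on the path nor on the sequence. This proves convergence in probability.

Comparing $u^0$ with its time shifts shows that it is $C_0$-Lipschitz in $t$. By (A3) it is $(K+C_0)/c_0$-Lipschitz in $x$.

**Step 2: General Hamiltonians.** After adding a constant to $H$ and enlarging $K$, we may assume
$$c_0(1+|p|)\le H\le K(1+|p|).$$
Let $Q=[0,T]\times\mathbb B(0,R_0)$, $R>R_0+2KT+1$ and $\eta\in(0,1/2)$. Apply (H2) with tolerance $c_0\eta$, and add the faces of the cube $(-R,R)^d$ to $\Gamma$. Freezing $H$ at one point of each cell gives a polyhedral $\tilde H$ with
$$(1-\eta)\tilde H\le H\le(1+\eta)\tilde H\quad\text{on }(-R,R)^d\setminus\Gamma.$$
Define $H^\pm=(1\pm\eta)\tilde H$ on this set. Elsewhere put $H^-=c_0(1+|p|)$ and $H^+=K(1+|p|)$. These Hamiltonians are polyhedral, and $H^-\le H\le H^+$ everywhere. By Proposition 4.2, every solution satisfies
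$$S^{H^+,\sigma}_{0,t}g\le u^\sigma(t)\le S^{H^-,\sigma}_{0,t}g.$$
When $\varpi_{0,T}\le1$, (S1) shows that the outer functions agree on $Q$ with the solutions for $(1\pm\eta)\tilde H$.

Let $u_\eta$ be the limit that Step 1 gives for $\tilde H$. Multiplying the Hamiltonian by a positive constant is a linear change of time. By self-similarity, this only multiplies the intensity of the noise by a constant. So the outer functions converge on $Q$, in probability, to $u_\eta((1\pm\eta)t,x)$. Consequently, with probability tending to one, every solution satisfies
$$\sup_Q|u^\sigma-u_\eta|\le(C_0T+1)\eta.$$

Since solutions exist, the functions $u_\eta$ are Cauchy on $Q$ as $\eta\to0$. They are equi-Lipschitz, and their limits for different sets $Q$ agree. This defines $u^0$ and proves the convergence. By stability, $u^0$ solves (1.3) with $\sigma=0$. ∎

### 7.3. Proof of Theorem 3.2

Assumption 2.3 implies Assumption 2.2. By Proposition 4.3 and Theorem 3.1, $V^\sigma$ converges in probability to a deterministic Lipschitz function $V^0$. Fix a sequence $\sigma\to0$ and a path, in the event of Lemma 4.1, for which the convergence is locally uniform.

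By (C2), $(b,f)(y,a)$ has limits $(b,f)(x\pm,a)$ as $y\to x$ with $\pm(y_d-x_d)>0$, uniformly in $a$. Their convex hull is $F(x)$. If $\nu\{x_d\}=0$, the coefficients are continuous at $x$. By Lemma 4.1, no trajectory of (1.1) spends positive time in a hyperplane $\{y_d=\text{const}\}$.

**Step 1: $V^0\ge V^F$.** Take nearly optimal trajectories together with their accumulated costs. Along a subsequence they converge uniformly to a Lipschitz pair $(\xi,c)$.

Let $s$ be a time of differentiability, $x=\xi_s$ and $\delta>0$. For $y$ near $x$ with $y_d\ne x_d$, all the vectors $(b,f)(y,a)$ lie within $\delta$ of the convex set $F(x)$. So do the difference quotients of $(\xi,c)$ near $s$. Hence $(\dot\xi_s,\dot c_s)\in F(\xi_s)$, which proves the inequality.

**Step 2: $V^0\le V^F$.** Let $(\xi,c)$ be a Filippov trajectory. The measure $\nu$ has countably many atoms. So the last component of $\dot\xi$ vanishes at almost every time at which the last component of $\xi$ is an atom. It therefore suffices to prove
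$$V^0(s,x)\le\ell\tau+V^0(s+\tau,x+v\tau)+o(\tau)\tag{7.4}$$
for $(v,\ell)\in F(x)$, where $v_d=0$ if $\nu\{x_d\}>0$. Indeed, (7.4) makes the Lipschitz function $V^0(s,\xi_s)+c_s$ nondecreasing.

We obtain (7.4) from the dynamic programming inequality
$$V^\sigma(s,X_s)\le\int_s^{s'}f(X_r,\alpha_r)\,\mathrm dr+V^\sigma(s',X_{s'}),$$
letting first $\sigma\to0$ and then $\tau\to0$. If $\nu\{x_d\}=0$, it is enough to apply finitely many constant controls in succession.

Suppose $\nu\{x_d\}>0$, and put $\Pi=\{y_d=x_d\}$. A finitely supported law with mean zero is a mixture of mean-zero laws on at most two points. Hence $(v,\ell)$ is a finite convex combination of vectors
$$(v',\ell')=\theta z_1+(1-\theta)z_2,\qquad v'_d=0,$$
where each $z_i$ is a one-sided limit $(b,f)(x\pm,a_i)$. Here either $z_1=z_2$, or their normal speeds are nonzero and of opposite signs. By concatenation, it suffices to prove the analogue of (7.4) for each $(v',\ell')$, with error $o(\tau)$. We do so for any starting time, any duration $\tau'\le\tau$, and any starting point $x'\in\Pi$ with $|x'-x|=O(\tau)$.

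*Both limits are taken on the same side.* Start on that side, at distance $\delta\tau$ from $x'$ in the normal direction. Use the two controls for the fractions of time $\theta$ and $1-\theta$, beginning with the one that does not point towards $\Pi$. For small $\tau$, and then small $\sigma$, the trajectory stays on that side. This gives the inequality with an error $O(\delta\tau)$, and $\delta$ is arbitrary.

*The limits are taken on opposite sides.* Use the feedback equal to $a_i$ on the side of $z_i$. The closed-loop drift is dominated by a gauge, so Proposition 4.3 applies to it. If both normal speeds point towards $\Pi$, solve forwards from $x'$. If both point away, solve backwards from $x'+v'\tau'$.

In either case the drift points towards $\Pi$ in the direction in which we solve. The trajectory therefore stays within $\varpi_{0,T}$ of $\Pi$, and the integral of its normal drift tends to zero with $\sigma$. This forces the fractions of time spent on the two sides to be $\theta+o(1)$ and $1-\theta+o(1)$. The average of $(b,f)$ is thus $(v',\ell')+o(1)$. The feedback, evaluated along this trajectory, is a measurable control. This proves (7.4). ∎

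## Appendix A. Proof of Lemma 4.1

By projecting on each normal, dividing by $\sigma$ and integrating against $\nu$, we reduce to a scalar fractional Brownian motion $W$. We must show that, almost surely,
$$|\{u\in[s,t]:|W_u+\xi_u|\le r\}|\le Cr(t-s)^\kappa\tag{A.1}$$
for all $K'$-Lipschitz $\xi$. We use the standard estimate for the local time $\ell(x,I)$ of $W$ on an interval $I\subset[0,T]$ [18, 27]. For all small $\theta>0$ and all $q\ge1$,
$$\|\ell(x,I)-\ell(y,I)\|_{L^q}\le C_q|x-y|^\theta|I|^{1-\gamma-\gamma\theta}.$$

Fix $\beta\in(\gamma,1)$. Put $\delta=\theta(\beta-\gamma)/3$, with $\theta$ so small that $\delta<\min(\gamma/2,1-\beta)$. Let $\rho$ be a smooth probability density supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Set $\rho_n=2^n\rho(2^n\cdot)$ and $\psi_n=\rho_{n+1}-\rho_n$. Divide $[0,T]$ into intervals $I$ of equal length $h\asymp2^{-n/\beta}$.

Since $\psi_n$ has mean zero, the $L^q$ norm of $\int_I\psi_n(W_u+z)\,\mathrm du$ is at most $C_qh^{1-\gamma+3\delta}$. Apply the Borel–Cantelli lemma to all the intervals $I$ and all $z\in4^{-n}\mathbb Z\cap[-n,n]$. As $|\psi_n'|\le C4^n$ and $W$ is bounded, we obtain, almost surely and for large $n$,
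$$\sup_{I}\ \sup_{z\in\mathbb R}\Big|\int_I\psi_n(W_u+z)\,\mathrm du\Big|\le Ch^{1-\gamma+2\delta}.\tag{A.2}$$
Fix a path that satisfies (A.2) and is $(\gamma-\delta)$-Hölder. Put $X=W+\xi$ and $N_n(t)=\int_0^t\rho_n(X_u)\,\mathrm du$. The constants below do not depend on $\xi$.

To estimate $N_{n+1}-N_n$, freeze $\xi$ at the left end of each interval. For large $n$ this changes $\psi_n(X)$ by at most
$$C4^nh\,\mathbf 1_{\{|X|\le2^{1-n}\}}\le Ch^{1-\beta}\rho_{n-2}(X).$$
Only intervals on which $|X|\le2^{1-n}$ at some time can contribute. On these, $|X|\le Ch^{\gamma-\delta}$ throughout. So there is $j\le n$ with $\rho_j(X)\ge ch^{\delta-\gamma}$ on all of them, and their number is at most $Ch^{\gamma-\delta-1}N_j(T)$. A final incomplete interval contributes at most $Ch^{1-\beta}$. With (A.2) we get
$$\sup_{t\le T}|N_{n+1}(t)-N_n(t)|\le C2^{-n\delta/\beta}\Big(1+\max_{j\le n}N_j(T)\Big).$$

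It follows that $N_n(T)$ is bounded uniformly in $n$ and $\xi$. Summing the differences gives
$$N_n(t)-N_n(s)\le C2^j(t-s)+C2^{-j\delta/\beta}\qquad\text{for all }j\ge0.$$
Optimising in $j$ gives the bound $C(t-s)^\kappa$ with $\kappa=\delta/(\beta+\delta)$. For $r\le1/2$, choose $n$ with $2^{-n-2}<r\le2^{-n-1}$ to obtain (A.1). For larger $r$, (A.1) is trivial. ∎

## Appendix B. Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* We work in the moving frame, on a bounded time interval. Let $\rho_\varepsilon$ be a standard mollifier of radius $\varepsilon\le1$. Put
$$H^\varepsilon=H*\rho_\varepsilon,\qquad\mu_\varepsilon=m_{2\varepsilon}*\rho_\varepsilon,\qquad H^{\varepsilon,\pm}=H^\varepsilon\pm2(1+|p|)\mu_\varepsilon.$$
Then $m_\varepsilon\le\mu_\varepsilon\le m_{3\varepsilon}$ and $|H^\varepsilon-H|\le(1+|p|)m_\varepsilon$. The Hamiltonians $H^{\varepsilon,\pm}(x+\sigma B_t,p)$ are regular, with $K'$ independent of $\varepsilon$. Let $u^{\varepsilon,\pm}$ be their solutions with datum $\phi$. For $|h|\le\varepsilon$,
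$$|H^{\varepsilon,\pm}(x+h,p)-H^{\varepsilon,\pm}(x,p)|\le C(1+|p|)\,|h|\,\mu_{4\varepsilon}(x)/\varepsilon.$$

Let $P$ be the spatial Lipschitz constant of $u^{\varepsilon,\pm}$ on $[t,t+\tau]$. It is finite by (V1). Compare the solution with its translate by $h$, using (V2), (V3) and Lemma 4.1. This gives
$$P\le\operatorname{Lip}u^{\varepsilon,\pm}(t)+C(1+P)\tau^\kappa.$$
Choose $\tau$ with $C\tau^\kappa\le1/2$ and iterate. The solutions are thus Lipschitz uniformly in $\varepsilon$. The same three facts then give $|u^{\varepsilon,-}-u^{\varepsilon,+}|\le C\varepsilon$.

Any $H'$ with $|H'-H|\le(1+|p|)m_\varepsilon$ lies between $H^{\varepsilon,-}$ and $H^{\varepsilon,+}$, and so do its envelopes. By (V2) and (V3), its subsolutions lie below $u^{\varepsilon,-}$ and its supersolutions lie above $u^{\varepsilon,+}$.

Taking $H'=H^{\varepsilon'}$ with $\varepsilon'\le\varepsilon$ shows that the mollified solutions are Cauchy. Their limit is Lipschitz, and it is a solution by stability. Taking $H'=H$ proves the rest of (1). Taking $H'=H_\varepsilon$ proves (2). ∎

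*Proof of Proposition 4.3.* Fix a control. Let $X$ and $X'$ solve (1.1) with bounded drifts that differ from $b$ by at most $m_\varepsilon$. Put $\Delta=\max_{[s,s+\tau]}|X-X'|$. By Lemma 4.1,
$$\Delta\le|X_s-X'_s|+\int_s^{s+\tau}\big(m_\Delta(X)+m_\varepsilon(X)+m_\varepsilon(X')\big)\,\mathrm dr\le|X_s-X'_s|+C\tau^\kappa(\Delta+\varepsilon).$$
Iterating over short intervals shows that solutions from the same point differ by at most $C\varepsilon$, uniformly in the control. This gives uniqueness.

It also shows that the solutions $X^\varepsilon$ for $b*\rho_\varepsilon$ converge to some $X$, with $|X^\varepsilon-X|\le C\varepsilon$. By Lemma 4.1 again,
$$\int\big|((b,f)*\rho_\varepsilon)(X^\varepsilon_r,\alpha_r)-(b,f)(X_r,\alpha_r)\big|\,\mathrm dr\le C\varepsilon.$$
So $X$ solves (1.1), and it is adapted when the control is. The backward equation is treated in the same way.

The last estimate also shows that the mollified value functions converge to $V^\sigma$. By classical dynamic programming [5], after time reversal they solve (1.3) with Hamiltonians within $(1+|p|)m_\varepsilon$ of $H$. By stability their limit solves (1.3), since the half-relaxed limits of these Hamiltonians lie between those of $H\pm(1+|p|)m_\varepsilon$, and the argument for Proposition 4.2(2) identifies that limit with the solution for $H$. That argument does not use coercivity. ∎
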